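# Smart Meter Privacy with an Energy Harvesting Device and a Finite Battery Has No Single-Letter Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *smart meter* (SM) reveals a household's activity to the utility provider (UP), and an energy harvesting device (EHD) with a battery can hide part of it. We consider i.i.d. loads and harvests, and a battery of integer capacity $B$ that cannot be charged from the grid. The minimum information leakage rate has a single-letter expression when $B$ is zero or infinite. We prove that these are the only such capacities. For every finite $B\ge1$, no formula with finitely many random variables on bounded alphabets gives the leakage. This holds already for binary loads and harvests, whether or not the UP observes the harvest. The proof solves the problem in two regimes. For an EHD that covers the peak load except for rare one-unit failures, we find the exact leading term of the leakage. For binary loads and a hidden harvest, this term has infinitely many phase transitions, and the number of controller states needed to attain it is unbounded over the load distributions. For a two-parameter family of sparse loads with a hidden harvest, we find the leakage exactly and show that no finite-letter formula holds on any open set of parameters.

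## I. Introduction

The fine-grained readings of a *smart meter* (SM) help a utility provider (UP) to operate the grid. They also show when a household is occupied and which appliances it runs. A user can protect this information physically, by serving part of the load from a battery [1], [2] or from an alternative energy source [3], [4]. Privacy is then commonly measured by the mutual information rate between the true load and the energy bought from the grid.

Giaconi, Gündüz and Poor [5] considered an energy harvesting device (EHD) with a battery of capacity $B$. They gave single-letter expressions for the minimum leakage rate at $B=0$ and $B=\infty$, and left finite capacities open. Later work has produced numerically optimized policies [6] and dynamic programs over belief states for related models [7], [8]. The survey [9] records that a single-letter expression is still missing. There was reason to expect one: Li, Khisti and Mahajan [2] found such an expression for an i.i.d. load and any finite battery, when the battery is charged from the grid and nothing is harvested.

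We show that the missing expression does not exist. Our results concern i.i.d. loads and harvests and integer capacities.

1. In the binary model of [5], the minimum leakage rate has a finite-letter characterization **if and only if $B\in\{0,\infty\}$**, whether or not the UP observes the harvest (Theorem 3). With a hidden harvest and $1\le B<\infty$, it is not definable in any o-minimal structure.
2. If the EHD covers the peak load except for one-unit failures of probability $\varepsilon\to0$, and the load is zero with positive probability, the leakage is asymptotic to an explicit multiple of $\varepsilon^{B+1}$ (Theorem 1). With a hidden harvest it is attained by making decoy purchases according to a water-filling rule.
3. In that regime, with binary loads and a hidden harvest, policies that remember only the battery level are strictly suboptimal. No fixed number of controller states suffices for all load distributions (Theorem 4).
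4. For a two-parameter family of sparse loads with a hidden harvest, we obtain the exact leakage at every finite $B\ge1$. It has no finite-letter characterization on any open set of parameters (Theorem 2).

Negative results of this type are known for other problems. Körner [10] discussed what a single-letter characterization should mean. Agarwal [11] formalized one notion and excluded it for a family of finite-state channels, using undecidability. Watanabe [12] gave a structural obstruction for hidden Markov entropy rates, and reports a proof by Mergen that one such rate is differentially transcendental. Khan [13] used non-analyticity and o-minimality to study formulas for one-bit MIMO capacity. We share these general ideas. Here, however, the inputs are memoryless, and the quantity is an optimum over all causal policies, which has to be determined first.

Section II sets up the model. Sections III and IV solve the two regimes. Section V treats the binary input load, and Section VI concludes.

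## II. System Model

The input load $X_t$ and the harvest $E_t$ are independent i.i.d. sequences on finite sets of nonnegative integers. In slot $t$, the energy management unit (EMU) buys a real amount $Y_t$ from the grid. The battery level $S_t$ obeys

$$0\le Y_t\le X_t,\qquad X_t-Y_t\le S_t+E_t,\qquad S_{t+1}=\min\{S_t+E_t-X_t+Y_t,\;B\}. \tag{1}$$

For finite $B$ we take $S_1=B$. This choice does not affect the rates below. From any initial level, the EMU can buy its whole load for $\lceil\sqrt n\rceil$ slots, after which the battery is full with probability tending to one.

Logarithms are natural, $h$ is the binary entropy function, and $\bar p=1-p$. A *purchase* is a slot with $Y_t>0$, and $Z_t=\mathbf 1\{Y_t>0\}$.

### A. Definitions

**Definition 1.** A *policy* draws $Y_t$, possibly at random, from $(X^t,E^t,Y^{t-1})$ subject to (1), as in [6]. The minimum leakage rates with a hidden and an observed harvest are

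$$\mathcal I_B=\limsup_{n\to\infty}\frac1n\inf I(X^n;Y^n),\qquad \bar{\mathcal I}_B=\limsup_{n\to\infty}\frac1n\inf I(X^n;Y^n|E^n),$$

where the infima are over policies.

**Definition 2.** Fix $B$ and the alphabets. A function of $(p_X,p_E)$ has a *finite-letter characterization* on a set if its restriction to that set is definable in $\mathbb R_{\exp}$. This means that its graph is described by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, logical connectives, and quantifiers over real variables.

This class contains every finite nesting of infima and suprema of entropy expressions in finitely many random variables on fixed finite alphabets. Markov constraints, cost constraints and case distinctions are allowed. The number of letters and the auxiliary alphabets may depend arbitrarily on $B$ and on the alphabets, but not on the probabilities. Single-letter expressions with cardinality bounds are special cases.

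### B. Obstructions to a Finite-Letter Characterization

An expansion of the ordered real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. We use three published facts.

* **(F1)** $\mathbb R_{\exp}$ is o-minimal [14].
* **(F2)** Limits and derivatives of definable functions are definable, and so are the sets on which they exist. In an o-minimal structure, a definable function on $(0,\eta)$ is monotone near $0$ [15].
* **(F3)** Let $f$ be $\mathbb R_{\exp}$-definable on an interval. On some subinterval, $f=f_1$, where $(f_1,\dots,f_r)$ is a smooth solution of $r$ equations that are polynomial in $x$, the $f_i$ and their exponentials, with nonvanishing Jacobian in the $f_i$ [14], [16].

In (F3) the $f_i$ are analytic, and all derivatives of $f$ lie in the finitely generated field $\mathbb R(x,e^x,f_i,e^{f_i})$. Hence $f$ satisfies an equation $P(x,f,f',\dots,f^{(s)})=0$ with $P$ a nonzero polynomial. The next lemma excludes this by a classical monodromy argument.

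**Lemma 1.** *Let $\Omega\subset\mathbb C$ be a connected open set containing a real interval $J$. Let $a_k,u_k$ be holomorphic on $\Omega$ and real on $J$, with $u_k>-1$ on $J$. Suppose that:*

* *the $a_k$ are linearly independent;*
* *$u_k\to0$ and $\sum_k|a_ku_k|$ converges, both locally uniformly;*
* *$1+u_k$ has a zero in $\Omega$ for infinitely many $k$.*

*Then $f=\sum_k a_k\log(1+u_k)$ is not $\mathbb R_{\exp}$-definable on any subinterval of $J$.*

*Proof.* On a compact set only finitely many $1+u_k$ vanish. Their zeros therefore form a closed discrete subset of $\Omega$, and $f$ continues analytically along every path that avoids it. A loop that approaches a zero $\zeta$, circles it once and returns the same way adds $2\pi i\,v_\zeta$ to $f$. Here

$$v_\zeta=\sum_k \operatorname{ord}_\zeta(1+u_k)\,a_k$$

is a finite sum and is single-valued. Infinitely many $a_k$ occur in these sums, so the $v_\zeta$ span an infinite-dimensional space.

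Suppose that $P(x,f,\dots,f^{(s)})=0$ on a subinterval, and choose independent $v_0,\dots,v_s$ among the $v_\zeta$. By continuation, $f+2\pi i\sum_j n_jv_j$ satisfies the same equation for all integers $n_j$. The equation is polynomial in the $n_j$, so it holds for all complex $n_j$. Wherever the Wronskian of $v_0,\dots,v_s$ is nonzero, the values of these solutions and their first $s$ derivatives fill $\mathbb C^{s+1}$. Thus $P=0$, and (F3) gives the claim. ∎

## III. Finite Battery with a Reliable EHD

In this section $1\le B<\infty$ and $X\in\{0,\dots,K\}$ with $K\ge1$. We assume

$$q=\Pr\{X=K\}>0,\qquad b=\Pr\{X=0\}>0.$$

The EHD delivers $K$ units, except in *failure* slots, which have probability $\varepsilon$ and deliver $K-1$. The case $K=1$ is the general binary model. A *run* is a maximal string of slots with $X_t=K$.

For $j\ge1$ put $\pi_j=(1-q)q^j$ and $c_j=\binom{j-1}{B}$, and let $c_0=0$. Let $m>0$ be the unique solution of

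$$b\,m=\sum_{j\ge1}\pi_j\,(c_j-m)^+ . \tag{2}$$

Finally, let

$$\varphi(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},\qquad d(c,m)=c\log\frac cm-c+m.$$

**Theorem 1.** *For fixed $B$ and $p_X$ as above,*

$$\lim_{\varepsilon\to0}\frac{\mathcal I_B}{\varepsilon^{B+1}}=L:=\sum_{j:\,c_j>m}\pi_jc_j\log\frac{c_j}{m}, \tag{3}$$

$$\lim_{\varepsilon\to0}\frac{\bar{\mathcal I}_B}{\varepsilon^{B+1}}=\bar L:=\sum_{\ell\ge B+1}\binom{\ell-2}{B-1}\varphi(q^\ell,b). \tag{4}$$

A purchase is forced in the $j$th slot of a run with probability about $c_j\varepsilon^{B+1}$, so a purchase is evidence of a long run. The scheme behind (3) weakens this evidence. It raises the purchase probability to at least $m\varepsilon^{B+1}$ in every slot with a positive load.

We begin with three preliminaries. Implied constants do not depend on $n$, $\varepsilon$ or the policy.

First, given $Z^n=z$ with $|z|$ ones, the load lies in a set of prior probability $(1-b)^{|z|}$. With $\kappa=-\log(1-b)$, every policy therefore satisfies

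$$\kappa\sum_t\Pr\{Z_t=1\}\le I(X^n;Z^n)\le I(X^n;Z^n|E^n). \tag{5}$$

Second, suppose that binary sequences $Y^n$ and $U^n$ differ in $O(n\varepsilon^{B+2})$ places on average. Fano's inequality gives

$$H(Y^n|U^n)\le n\,h\big(O(\varepsilon^{B+2})\big)=n\,o(\varepsilon^{B+1}). \tag{6}$$

Their leakages, with or without conditioning on $E^n$, then differ by at most this order.

Third, let $F_t=(X_t-E_t-\hat S_t)^+\in\{0,1\}$ be the output of the policy that buys only what is missing, where $\hat S_t$ is that policy's battery level. Any output with $F_t\le Y_t\le X_t$ is feasible, because $S_t\ge\hat S_t$ by induction. Let $F'_t$ indicate that slot $t$ is the $(B+1)$th failure within a run.

**Lemma 2.** *$\Pr\{F_t\ne F'_t\}=O(\varepsilon^{B+2})$, uniformly in $t$.*

*Proof.* If $F'_t=1$, the $B$ earlier failures of the run have emptied the battery, so $F_t=1$.

Suppose that $F_t=1$ and $F_t'=0$. For an interval $[s,t]$, let $N$ count its failures and let $M$ count its slots with load below $K$. Take for $s$ the last time with $\hat S_s=B$. No energy overflows between $s$ and $t$, so

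$$N-M\ge\sum_{u=s}^t(X_u-E_u)\ge B+1.$$

If $N=B+1$, then $M=0$ and $[s,t]$ lies in the current run. Since $F'_t=0$, that run has at least $B+2$ failures up to time $t$. In every case, some interval ending at $t$ has $N\ge B+2$ and $M\le N$.

Choose $\theta>0$ with $\rho=(1+2\theta)(1+q)/2<1$. For $\varepsilon\le\theta$ and an interval of length $\ell$, this event has probability at most

$$\mathbb E\big[(\theta/\varepsilon)^{N-B-2}\,2^{N-M}\big]\le(\varepsilon/\theta)^{B+2}\rho^\ell .$$

Summing over $\ell$ proves the lemma. ∎

### A. Harvest Known Only by the EMU

*Achievability of (3).* Let $J_t$ be the position of slot $t$ in its run, with $J_t=0$ if $X_t<K$. If $X_t>0$, draw an independent bit $D_t$ that equals one with probability $\varepsilon^{B+1}(m-c_{J_t})^+$. Otherwise set $D_t=0$. The *decoy scheme* is

$$Y_t=\max\{F_t,D_t\}.$$

Put $\lambda_j=\max\{c_j,m\}$. We compare $Y^n$ with bits $U_t$ that are independent given $X^n$ and equal one with probability

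$$\rho_t=\min\{1,\varepsilon^{B+1}\lambda_{J_t}\}\,\mathbf 1\{X_t>0\}.$$

Let $Y'_t=\max\{F'_t,D_t\}$. Given $X^n$, both $Y'^n$ and $U^n$ are independent across runs and across the remaining slots. On the remaining slots their laws agree. On a run of length $r$, both laws have the following properties, for a constant $C$:

* a single one, in position $j$, has probability $\varepsilon^{B+1}\lambda_j+O(r^C\varepsilon^{B+2})$;
* two or more ones have probability $O(r^C\varepsilon^{B+2})$.

For $Y'$ this holds because $F'$ has at most one nonzero entry per run, located at $j$ with probability $c_j\varepsilon^{B+1}(1-\varepsilon)^{j-1-B}$.

The two laws on a run can thus be coupled to disagree with probability $O(r^{C+1}\varepsilon^{B+2})$. On average there are at most $nq^r$ runs of length $r$. Together with Lemma 2, this couples $Y^n$ and $U^n$ with $O(n\varepsilon^{B+2})$ mismatches on average. By (6), it suffices to bound $I(X^n;U^n)$.

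Take as reference the i.i.d. Bernoulli law with parameter $\eta=m\varepsilon^{B+1}$. The binary divergence satisfies $D(\rho\|\eta)\le d(\rho,\eta)+(\rho-\eta)^2/(1-\eta)$. Also, $d(\lambda_j,m)$ is nondecreasing in $j$, and $\Pr\{J_t\ge j\}\le q^j$. Hence

$$\frac1nI(X^n;U^n)\le\frac1n\sum_t\mathbb E\,D(\rho_t\|\eta)\le\varepsilon^{B+1}\Big[bm+\sum_{j\ge1}\pi_j\,d(\lambda_j,m)\Big]+O(\varepsilon^{2B+2}).$$

By (2), the bracket equals $L$. ∎

For the converse, let $A_{t,j}$, for $t>j\ge1$, be the event

$$X_{t-j}<K,\quad X_{t-j+1}=\dots=X_t=K,\quad Z_{t-j}=\dots=Z_{t-1}=0,\quad Z_t=1 .$$

Call positive numbers $g_1,\dots,g_w$ *admissible* if $\sum_{j\le k}\pi_j(g_j-1)\le b$ for every $k\le w$.

**Lemma 3.** *For every policy and every admissible $g$,*

$$I(X^n;Z^n)\ge\sum_{j\le w}\sum_t\Pr(A_{t,j})\log g_j .$$

*Proof.* Fix $z$ with ones at $t_1<t_2<\cdots$, and put $t_0=0$. Define $\Gamma_i(x)$ as follows:

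* $\Gamma_i=0$ if $x_{t_i}=0$;
* $\Gamma_i=g_j$ if $t_i$ is the $j$th slot of a run and $j\le\min\{w,\,t_i-t_{i-1}-1\}$;
* $\Gamma_i=1$ otherwise.

The $\Gamma_i$ depend on disjoint blocks of $x$. Under the prior, each has mean $1-b+\sum_{j\le k}\pi_j(g_j-1)\le1$ for some $k\le w$. The variational formula for divergence gives

$$D(P_{X^n|z}\|p_X^n)\ge\mathbb E\Big[\sum_i\log\Gamma_i\,\Big|\,z\Big].$$

Given $z$, the first case has probability zero and the second is the event $A_{t_i,j}$. Averaging over $z$ finishes the proof. ∎

*Converse of (3).* Suppose that the load conditions in $A_{t,j}$ hold, that slot $t$ fails, and that exactly $B$ earlier slots of its run fail. Over these $j$ slots the demand exceeds the harvest by $B+1$, so one of them is a purchase. Thus either $A_{t,j}$ occurs, or the failure at $t$ follows a purchase in $[t-j,t-1]$.

By causality, $E_t$ is independent of earlier purchases. Summing over $t$ and using (5), we get

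$$\frac1n\sum_t\Pr(A_{t,j})\ge\Big(1-\frac jn\Big)(1-\varepsilon)^j\,\pi_jc_j\,\varepsilon^{B+1}-\frac{\varepsilon j}{\kappa n}I(X^n;Z^n). \tag{7}$$

By (2), the numbers $g_j^*=\max\{1,c_j/m\}$ are admissible for every $w$. Since $\log g_j^*\ge0$, Lemma 3 and (7) yield

$$\big(1+O_w(\varepsilon)\big)\frac1nI(X^n;Z^n)\ge\Big(1-\frac wn\Big)(1-\varepsilon)^w\varepsilon^{B+1}\sum_{j\le w}\pi_jc_j\log g^*_j .$$

Use $I(X^n;Y^n)\ge I(X^n;Z^n)$, and let $n\to\infty$, $\varepsilon\to0$ and $w\to\infty$, in that order. ∎

### B. Harvest Also Known at the UP

If $t$ is a failure with at least $B$ earlier failures, let $W_t$ be the shortest interval ending at $t$ that contains $B+1$ failures. It has length $\ell$ with probability at most $\binom{\ell-2}{B-1}\varepsilon^{B+1}$.

*Achievability of (4).* Set $U_t=0$ if $W_t$ is undefined. Otherwise put $a=q^{|W_t|}$, and let $U_t$ be:

* one, if the load equals $K$ throughout $W_t$;
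* zero, if $X_t=0$;
* an independent Bernoulli$(a/(a+b))$ bit in the remaining cases.

Use $Y_t=\max\{F_t,U_t\}$. Since $U_t\ge F'_t$, Lemma 2 and (6) reduce the problem to bounding $I(X^n;U^n|E^n)$.

The $U_t$ are independent given $(X^n,E^n)$. Given $E^n$, take the reference law Bernoulli$(a/(a+b))$ in each slot where $W_t$ is defined. Such a slot contributes an expected divergence of $\varphi(a,b)$, and the other slots contribute zero. The total is at most $n\varepsilon^{B+1}\bar L$. ∎

*Converse of (4).* Fix $w\ge B+1$. Call $t\ge2w$ *critical* if $W_t$ is defined, $|W_t|\le w$, and $[t-2w+1,t]$ contains exactly $B+1$ failures. For $\ell\le w$, slot $t$ is critical with $|W_t|=\ell$ with probability

$$\binom{\ell-2}{B-1}\varepsilon^{B+1}(1-\varepsilon)^{2w-B-1}.$$

The windows of critical slots $t'<t$ are disjoint, since an overlap would put $B+2$ failures in $[t-2w+1,t]$. Given $E^n=e$ the loads remain independent, so

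$$I(X^n;Z^n|e)\ge\sum_{t\ \mathrm{critical}}I(X_{W_t};Z_t|e).$$

Let $Z^*_t=\mathbf 1\{X_t>0\}\max_{s\in W_t}Z_s$. This bit is one when the load equals $K$ throughout $W_t$, and zero when $X_t=0$. With $r=\Pr\{Z_t^*=1|e\}$, it follows that

$$I(X_{W_t};Z_t^*|e)\ge q^{|W_t|}\log\frac1r+b\log\frac1{1-r}\ge\varphi(q^{|W_t|},b).$$

Let $\delta_t(e)$ be the conditional probability of a purchase in $[t-w+1,t-1]$. The bits $Z_t$ and $Z_t^*$ differ only after such a purchase. Since $h(\delta)\le2\sqrt\delta$,

$$I(X_{W_t};Z_t|e)\ge\varphi(q^{|W_t|},b)-2\sqrt{\delta_t(e)}.$$

We may assume that the total leakage is at most $(\bar L+1)n\varepsilon^{B+1}$. A critical slot is a failure, so causality and (5) give

$$\mathbb E\sum_{t\ \mathrm{critical}}\delta_t(E^n)\le\varepsilon w\sum_s\Pr\{Z_s=1\}=O_w(n\varepsilon^{B+2}).$$

On average there are $O_w(n\varepsilon^{B+1})$ critical slots. By the Cauchy–Schwarz inequality, the square roots therefore contribute $O_w(n\varepsilon^{B+3/2})$. Let $n\to\infty$, $\varepsilon\to0$ and $w\to\infty$ as before. ∎

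## IV. Finite Battery with a Sparse Input Load

We next solve a family of instances exactly. Let $1\le B<\infty$, $X\in\{0,2B+1\}$ and $E\in\{B,B+1\}$, with

$$q=\Pr\{X>0\},\qquad p=\Pr\{E=B+1\}.$$

The *greedy scheme* buys nothing if $S_t+E_t\ge X_t$, and buys the whole load otherwise.

**Theorem 2.** *If $0<p<1$ and $0<q\le\bar p^{\,3}/6$, the greedy scheme is optimal for a hidden harvest, and*

$$\mathcal I_B=\frac{q}{1+pq}\Big[-(\bar p+pq)\sum_{k\ge1}f_k\log f_k-h(p)\Big], \tag{8}$$

*where $f_1=q\bar p$, $f_2=q\bar q\bar p+pq^2$, and $f_k=\bar q\,(f_{k-1}+pq\,f_{k-2})$ for $k\ge3$. This function has no finite-letter characterization on any nonempty open subset of that region.*

*Proof.* Call slot $t$ *masked* if $X_t>0$ and $Y_t=0$. Masking requires $S_t=B$ and $E_t=B+1$, and it empties the battery. Hence two consecutive slots are never masked. Under any policy, the conditional probability of masking given $(X^t,Z^{t-1})$ is at most $p$. The greedy scheme fills the battery in every unmasked slot, so it attains $p$ whenever $X_t>0$ and the previous slot was not masked.

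*Achievability.* Under the greedy scheme, the law of $Z^n$ is

$$Q(z)=(1,0)\,M_{z_1}\cdots M_{z_n}\binom11,\qquad M_0=\begin{pmatrix}\bar q&pq\\ \bar q&0\end{pmatrix},\quad M_1=\begin{pmatrix}q\bar p&0\\ q&0\end{pmatrix},$$

where the two states are "full" and "empty". Each purchase leaves the battery full, so the purchases form a renewal process. Its gap distribution is $(f_k)$, with mean

$$\mu=\frac{1+pq}{q(\bar p+pq)}.$$

Thus $H(Z^n)/n\to-\mu^{-1}\sum_kf_k\log f_k$. The stationary probability of a full battery is $1/(1+pq)$, so $H(Z^n|X^n)/n\to q\,h(p)/(1+pq)$. The difference is the right side of (8).

*Converse.* Let $G(z|x)$ be the greedy kernel, and put $i(x,z)=\log\big(G(z|x)/Q(z)\big)$. Every pair $(x,z)$ that is possible under some policy has $G(z|x)>0$. For any policy $P$,

$$I(X^n;Y^n)\ge I(X^n;Z^n)=\mathbb E_P[i]+D\big(P_{X^n|Z^n}\,\big\|\,G_{X^n|Z^n}\,\big|\,P_{Z^n}\big)\ge\mathbb E_P[i].$$

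It remains to show that $G$ minimizes $\mathbb E[i]$ among causal rules whose masking probabilities obey the constraints above.

Consider any history at which slot $t$ may be masked. Let $\Delta$ be the expected value of $i$ after buying at $t$, minus its expected value after masking at $t$, with greedy behavior afterwards in both cases. By backward induction, it suffices to prove $\Delta\ge0$.

Drive both continuations with the same future loads and harvests. Let $z^1$ be the output after buying and $z^0$ the output after masking. Let $N\le n-t$ be the number of consecutive slots after $t$ with $X>0$ and $E=B+1$. During these slots the two continuations mask alternately, in opposite phases. In the next slot neither masks, and from then on they agree. Moreover, $\Pr\{N=0\}\ge\bar q$ and $\mathbb EN\le q/\bar q$.

In $G(z|x)$, a masked slot contributes the factor $p$. A purchase contributes $1$ if it follows a masked slot, and $\bar p$ otherwise. The sequence $z^1$ has no more masked slots than $z^0$, and it has at most two factors $\bar p$ in $[t,t+N+1]$. Hence

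$$G(z^1|x)\ge\bar p^{\,2}\,G(z^0|x). \tag{9}$$

Entrywise, $M_1\le(q/\bar q)M_0$. Changing a zero of $z$ to a one therefore multiplies $Q$ by at most $q/\bar q$.

For the opposite change, note that in both matrices the second row is at most $1/\bar p$ times the first. Every vector $\beta=M_{z_s}\cdots M_{z_n}(1,1)^{\mathsf T}$, including the empty product, thus has $\beta_2\le\beta_1/\bar p$. Both entries of $M_0\beta$ are then at most $\beta_1/\bar p$, while both entries of $M_1\beta$ are at least $q\bar p\beta_1$. So changing a one to a zero multiplies $Q$ by at most $1/(q\bar p^{\,2})$.

Passing from $z^0$ to $z^1$ takes $\lfloor N/2\rfloor+1$ changes of the first kind and $\lceil N/2\rceil$ of the second. As $q\le\bar q$,

$$Q(z^1)/Q(z^0)\le(q/\bar q)^{\mathbf 1\{N=0\}}\,(\bar q\bar p^{\,2})^{-N}. \tag{10}$$

Put $l=-\log\bar p$. The hypothesis gives $\bar q\ge5/6$, $q/\bar q\le1/5$ and $\log(\bar q/q)\ge\log5+3l$. By (9) and (10),

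$$\Delta\ge-2l+\tfrac56(\log5+3l)-\tfrac15\big(2l+\log\tfrac65\big)>0 .$$

This proves (8).

*No local formula.* Introduce coordinates $(p,\sigma)\in(0,1)^2$ by

$$q=\frac{\sigma}{\sigma+p(1-\sigma)^2},\qquad\text{and put}\qquad\alpha=\frac{p(1-\sigma)}{\sigma+p(1-\sigma)^2}.$$

The recursion for $f_k$ has characteristic roots $\alpha$ and $-\sigma\alpha$. Checking $k=1,2$ gives

$$f_k=\frac{\alpha^{k-1}(1-\alpha)}{1-\sigma^2}\,(1+u_k),\qquad u_k=(-\sigma)^k\,\frac{\sigma+p(1-\sigma)}{1-p(1-\sigma)} .$$

Consequently,

$$\sum_kf_k\log f_k=\log\frac{1-\alpha}{1-\sigma^2}+(\mu-1)\log\alpha+\sum_kf_k\log(1+u_k).$$

If (8) were definable on an open set, then for some fixed $\sigma$ the last sum would be definable on an interval of $p$.

We apply Lemma 1 in the variable $p$, with $a_k=f_k$. Let $p_0=1/(1-\sigma)$. On $[0,p_0]$, $\alpha$ increases from $0$ to $1$. Let $\Omega$ be a connected complex neighborhood of this segment on which $|\sigma\alpha|<1$, with the point $p_0$ removed. The three hypotheses hold:

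* Each $f_k$ vanishes to order exactly $k-1$ at $p=0$, so the $f_k$ are linearly independent.
* Locally uniformly on $\Omega$, $u_k\to0$ and $f_ku_k=O(|\sigma\alpha|^k)$.
* The function $1+u_k$ vanishes at $p=p_0\,\dfrac{1+\sigma(-\sigma)^k}{1-(-\sigma)^k}$. This point differs from $p_0$ and tends to it, so it lies in $\Omega$ for large $k$.

Lemma 1 gives a contradiction. ∎

## V. Binary Input Load

We now turn to the binary model of [5]. Here $X,E\in\{0,1\}$, $q=\Pr\{X=1\}$, $p=\Pr\{E=1\}$, and $(p,q)\in(0,1)^2$. Any formula for general alphabets would specialize to this case.

**Theorem 3.** *Let $B\in\{0,1,2,\dots,\infty\}$.*

*(a) In the binary model, $\mathcal I_B$ has a finite-letter characterization if and only if $B\in\{0,\infty\}$. The same holds for $\bar{\mathcal I}_B$.*

*(b) If $1\le B<\infty$, then in the binary model $\mathcal I_B$ is not definable in any o-minimal expansion of the real field.*

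*(c) If $1\le B<\infty$, then $\bar{\mathcal I}_B$ is not definable in any such expansion for the alphabets $\mathcal X=\{0,1,2\}$ and $\mathcal E=\{1,2\}$.*

*Proof.* The positive cases are in [5] and [6, Sec. III]:

$$\mathcal I_0=h(\bar q+pq)-q\,h(p),\qquad \bar{\mathcal I}_0=\bar p\,h(q),$$

$$\mathcal I_\infty=\bar{\mathcal I}_\infty=\mathbf 1\{p<q\}\big[p\log p-q\log q-(\bar q+p)\log(\bar q+p)\big].$$

Now let $1\le B<\infty$. By Theorem 1 and (F2), any structure that defines $\mathcal I_B$ defines $L$, and any structure that defines $\bar{\mathcal I}_B$ defines $\bar L$.

*Hidden harvest.* For $K=1$ we have $b=1-q$, and (2) becomes $m=\sum_jq^j(c_j-m)^+$. Its solution is continuous and strictly increasing in $q$, and ranges from $0$ to $\infty$. For each $k\ge B+1$ there is therefore a unique $q_k$ with $m(q_k)=c_k$, and $q_k\uparrow1$.

Away from these points the set $\mathcal A=\{j:c_j>m\}$ is locally constant, and $m$ and $\Lambda=L/(1-q)$ are analytic. Put

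$$T=\sum_{j\in\mathcal A}jq^{j-1}(c_j-m)>0,\qquad V=1+\sum_{j\in\mathcal A}q^j .$$

Differentiating $mV=\sum_{\mathcal A}q^jc_j$ gives $m'=T/V$. Differentiating $\Lambda=\sum_{\mathcal A}q^jc_j\log(c_j/m)$ then gives

$$\Lambda'=\sum_{j\in\mathcal A}jq^{j-1}d(c_j,m),\qquad \Lambda''=\sum_{j\in\mathcal A}j(j-1)q^{j-2}d(c_j,m)-\frac{T^2}{mV}.$$

At $q_k$ the index $k$ leaves $\mathcal A$. Since $c_k-m$ and $d(c_k,m)$ vanish there, $T$ and both displayed sums are continuous. But $V$ drops by $q_k^k$, so $\Lambda''$ jumps.

The set on which $L$ is not twice differentiable is thus the infinite discrete set $\{q_k\}$. No o-minimal structure defines such a set. This proves (b) and, by (F1), the first half of (a).

*Observed harvest, binary load.* Write $w_\ell=\binom{\ell-2}{B-1}$. Expanding $\varphi(q^\ell,1-q)$ gives

$$\bar L=\sum_\ell w_\ell\,(1-q+q^\ell)\log\Big(1+\frac{q^\ell}{1-q}\Big)+\log(1-q)\sum_\ell w_\ell q^\ell-\log q\sum_\ell\ell w_\ell q^\ell .$$

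The last two series are rational functions. If $\bar L$ were $\mathbb R_{\exp}$-definable, the first series would be too.

Apply Lemma 1 on the unit disc, with $a_\ell(\zeta)=w_\ell(1-\zeta+\zeta^\ell)$ and $u_\ell(\zeta)=\zeta^\ell/(1-\zeta)$. The $a_\ell$ have distinct degrees, and the convergence conditions are immediate.

It remains to show that $1-\zeta+\zeta^\ell$ has a root in the disc for every $\ell\ge3$. The product of its roots has modulus one, so otherwise all of them would lie on the unit circle. A root on the circle satisfies $|1-\zeta|=1$, which leaves two possible points. Such a root is simple, because $|\ell\zeta^{\ell-1}|>1$. Hence at most two roots lie on the circle. This completes (a).

*Observed harvest, ternary load.* Take $K=2$, fix $q$, and regard $\bar L$ as a function of $b\in(0,1-q)$. With $\gamma(x)=x/(1+x)^2$, termwise differentiation gives

$$\Theta(b):=b\,\frac{\partial}{\partial b}\Big(b\,\frac{\partial^2\bar L}{\partial b^2}\Big)=\sum_{\ell\ge B+1}w_\ell\,\gamma(q^\ell/b).$$

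Replacing $\Theta(b)$ by $\Theta(b)-\Theta(b/q)$ replaces $w_\ell$ by $w_\ell-w_{\ell-1}$. We have $\sum_\ell w_\ell x^\ell=x^{B+1}/(1-x)^B$. After $B-1$ such steps, we find that

$$R(b)=\sum_{\ell\ge B+1}\gamma(q^\ell/b)$$

is definable for small $b$ whenever $\bar L$ is.

As $n\to\infty$, $R(bq^n)$ tends to $\sum_{\ell\in\mathbb Z}\gamma(q^\ell/b)$. This sum is meromorphic on $\mathbb C\setminus\{0\}$ with a double pole at $b=-1$, so it is not constant on $(0,\infty)$. Thus $R$ has no limit, finite or infinite, as $b\to0$. This contradicts the monotonicity in (F2) and proves (c). ∎

**Remark 1.** The transitions occur at ordinary load levels. For $B=1$, $q_k$ solves $q^{k+1}=(k-1)(1-q)^2$, and the first three values are about $0.570$, $0.676$ and $0.734$. At each of them, one more slot of every run begins to receive decoys.

These transitions also determine how much the EMU must remember. An *$N$-state EMU* is a time-invariant policy with $N$ internal states, which draws $Y_t$ and its next state from its current state, $X_t$ and $E_t$. The memoryless policies of [6] are binary-output EMUs of this kind whose only state is the battery level, so they have $N=B+1$. Let

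$$k(q)=\max\{j:c_j<m\}.$$

Then $k(q)\ge B$, and $k(q)\to\infty$ as $q\to1$.

**Theorem 4.** *Consider the binary model with a hidden harvest, $1\le B<\infty$ and $p=1-\varepsilon$. Fix $q$ and $N\le B+k(q)$. There is a $\delta>0$ such that, for all sufficiently small $\varepsilon$, every $N$-state EMU has*

$$\limsup_{n\to\infty}\frac1nI(X^n;Y^n)\ge(1+\delta)\,\mathcal I_B.$$

*Proof.* Otherwise, by Theorem 1, there are $N$-state EMUs with leakage rate $(L+o(1))\varepsilon^{B+1}$ along some sequence $\varepsilon\to0$. For each of them,

$$\lim_{n\to\infty}\frac{1}{n\pi_j\varepsilon^{B+1}}\sum_t\Pr(A_{t,j})=\varepsilon^{-B-1}\,vM^{j-1}r. \tag{11}$$

Here $v$ is the Cesàro limit of the law of the state after a slot with zero load. The substochastic $N\times N$ matrix $M$ describes a slot with unit load and no purchase. The vector $r$ lists the purchase probabilities under unit load.

By (5), the quantity in (11) is bounded in $\varepsilon$ for each $j$. Pass to a subsequence along which it converges, for every $j$, to some $\lambda^*_j$, and along which $M$ converges. By the Cayley–Hamilton theorem, $(\lambda^*_j)$ satisfies a monic linear recurrence of order $N$.

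We now identify $\lambda^*$. By (7), $\lambda^*_j\ge c_j$. By Lemma 3, every admissible $g$ satisfies

$$\sum_{j\le w}\pi_j\lambda_j^*\log g_j\le L.$$

Taking $g=g^*$ and $w\to\infty$ forces $\lambda_j^*=c_j$ whenever $c_j>m$.

If $c_i\le m$, choose $i'>i$ with $c_{i'}>m$. Add $\eta/\pi_i$ to $g_i^*$ and subtract $\eta/\pi_{i'}$ from $g^*_{i'}$. The partial sums for $g^*$ are strictly below $b$, so the result is admissible for every $w$ when $|\eta|$ is small. Letting $w\to\infty$ gives

$$\pi_i\lambda_i^*\log\Big(1+\frac\eta{\pi_i}\Big)+\pi_{i'}c_{i'}\log\Big(1-\frac{\eta m}{\pi_{i'}c_{i'}}\Big)\le0$$

for both signs of $\eta$. The derivative at $\eta=0$ must vanish, so $\lambda_i^*=m$.

Therefore $\lambda_j^*=c_j+(m-c_j)^+$. The first summand is a polynomial of degree $B$ in $j$. The second has its last nonzero term at $j=k(q)$. The minimal recurrence of their sum has characteristic polynomial $x^{k(q)}(x-1)^{B+1}$. Hence $N\ge B+1+k(q)$, a contradiction. ∎

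## VI. Conclusions

For i.i.d. loads and harvests, zero and infinity are the only integer battery capacities at which the minimum leakage rate has a finite-letter characterization. The obstruction is already present for binary alphabets, and it persists when the UP observes the harvest. Finite batteries can nevertheless be analyzed sharply. We found the leading term of the leakage for a reliable EHD, together with policies that attain it, and the exact leakage for a family of sparse loads.

Three limits of these results should be noted. First, Theorem 3 uses the limit of rare failures, so it does not exclude a formula for the binary model on a compact subset of $(0,1)^2$. Theorem 2 does exclude local formulas, but on other alphabets and only for a hidden harvest. Second, infinite series such as (8), and auxiliary variables without cardinality bounds, fall outside Definition 2. Third, we have not treated a battery that can be charged from both the EHD and the grid.
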